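\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{The Critical Tolerance for Strong D-stationary Solutions of\\ Coupled Nonconvex Nonsmooth Empirical Risk Minimization}
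\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Qi, Cui, Liu and Pang showed that the composite $\eps$-strong d-stationary solutions of a difference-max empirical risk approach the d-stationary set of the population risk, provided that the tolerance $\eps$ is fixed and the model is uniformly Lipschitz. We prove this under a first-moment condition alone. We then let the tolerance vanish with the sample size $N$ and determine which population stationary points are reached. When near-ties between the pieces of the model have a bounded density, tolerances of larger order than $\log N/N$ force a second-order condition on the limits. At a nondegenerate stationary point $\bar x$, for bounded data with regular ties, the transition is sharp. If $\eps_N\sim c\log N/N$, then almost surely $\bar x$ is a cluster point of the empirical solutions when $c\,\cI(\bar x)<1$ and is not one when $c\,\cI(\bar x)>1$. Here $\cI(\bar x)$ is the value of an explicit convex entropy program. We apply the results to piecewise affine regression and to phase retrieval with Gaussian measurements.
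\end{abstract}

\noindent{\bf KEY WORDS:} Consistency; Directional stationarity; Sample average approximation; Saddle points; Large deviations; Sharp threshold; Phase retrieval.

\section{Introduction}

Let $\omega=(\xi,z)$ be a random input-output pair on a complete probability space, and let $X\subset\R^p$ be nonempty, compact and convex. A loss $\cL$ defines the population problem
\begin{equation}\label{pop}
\operatorname*{minimize}_{x\in X}\ \cM(x)\triangleq\E\,\cL(x;\omega),
\end{equation}
and independent copies $\omega^1,\omega^2,\dots$ of $\omega$ define the empirical problems
\begin{equation}\label{emp}
\operatorname*{minimize}_{x\in X}\ \cM_N(x)\triangleq\frac1N\sum_{n=1}^N\cL(x;\omega^n).
\end{equation}
We study the composite difference-max losses
\begin{equation}\label{loss}
\cL(x;\omega)=h(m(x;\xi);z),\qquad m=f-g,\qquad f=\max_{1\le i\le k_f}f_i,\qquad g=\max_{1\le j\le k_g}g_j,
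\end{equation}
where $h(\cdot;z)$ is convex and the \emph{pieces} $f_i(\cdot;\xi)$ and $g_j(\cdot;\xi)$ are convex and differentiable. Algorithms for (\ref{emp}) return stationary points, and one wants to know where these accumulate as $N\to\infty$.

For smooth losses, Mei, Bai and Montanari \cite{MBM} match nondegenerate empirical and population stationary points one to one, with the same Hessian index. For nonsmooth losses, there are laws of large numbers for enlarged subdifferentials \cite{SX} and rates for weakly convex problems \cite{DD,Ruan}. Tian and Royset \cite{TR26} recently obtained consistency of limiting stationary points without Clarke regularity, under separability or definability conditions. These nonsmooth results are of first order and do not separate minimizers from saddle points. The distinction matters: Wang, D\'iaz and Jiang \cite{WDJ} show with a nonsmooth phase retrieval objective that a benign population landscape need not pass to the empirical risk. Jin et al.\ \cite{JLGJ} reach approximate second-order stationary points of the population risk by running a particular algorithm on a smoothed empirical risk.

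For the losses (\ref{loss}), the basic result is due to Qi, Cui, Liu and Pang \cite[Theorem 5.6]{QCLP}. Building on \cite{PRA,LZS,CPS}, they consider composite $\eps$-strong d(irectional)-stationary points, which are tested against all pieces within a tolerance $\eps$ of the maxima. They prove that for fixed $\eps>0$ these points approach the d-stationary set of (\ref{pop}) almost surely. For affine pieces they also show that the limits are local minimizers. The pieces must have a nonrandom Lipschitz constant, and whether such boundedness is needed is left open in \cite[Section 8]{QCLP}. Consistency can fail at $\eps=0$ \cite[Section 2.3]{TR25}. A fixed tolerance, on the other hand, typically involves exponentially many convex subprograms. We ask how small the tolerance may be, and what the limit set then is.

Our results are the following.

\medskip
$\bullet$ The theorem of \cite{QCLP} holds under one first-moment condition, with no boundedness and no Lipschitz gradients (Theorem~\ref{th:first}). At that level of generality, no sequence $\eps_N\to0$ can replace the fixed tolerance (Proposition~\ref{pr:null}).

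\medskip
$\bullet$ If the data may be unbounded but have exponential tails, and near-ties have a bounded density, then tolerances $\eps_N\gg\log N/N$ yield stationarity and a second-order condition (Theorem~\ref{th:second}). For affine pieces this excludes strict saddle points.

\medskip
$\bullet$ Our main result (Theorem~\ref{th:main}) gives the exact threshold under additional regularity. A nondegenerate stationary point $\bar x$ is a cluster point below the tolerance $\log N/(N\cI(\bar x))$ and is not one above it. This turns the inclusion proved in \cite{QCLP} into an equality of sets (Corollary~\ref{co:limit}), at tolerances that involve only polynomially many convex subprograms.

\medskip
The balance between an entropy and a window of logarithmic length is that of the Erd\H{o}s--R\'enyi law \cite{ER}. The probabilistic tools are also classical: exponential tilting, the Fourier proof of local limit theorems \cite{Stone}, and the second-moment method followed by a zero-one law \cite{HS}.

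\section{Problem Structure and Concepts of Stationarity}

All functions in (\ref{loss}) are finite and measurable in $\omega$, which we usually omit. Suprema and existence statements over $x$ are measurable by the measurable projection theorem. We write $\E_N$ for the average over $\omega^1,\dots,\omega^N$, $\BB(x,s)$ for a closed ball, and $t_\pm=\max(\pm t,0)$. The letter $C$ denotes nonrandom positive constants that do not depend on $N$ and may change from line to line.

A point $x\in X$ is \emph{d-stationary} for a function $F$ if $F'(x;y-x)\ge0$ for all $y\in X$. Let $\cD$ be the set of d-stationary points of $\cM$. As in \cite{CPS,QCLP}, split $h=h^\uparrow+h^\downarrow$ into a nondecreasing and a nonincreasing convex function. For a piece $\varphi$, let $\varphi^x(y)=\varphi(x)+\nabla\varphi(x)^\top(y-x)$. Put $\cA_{f;\eps}(x)=\{i:f_i(x)\ge f(x)-\eps\}$, define $\cA_{g;\eps}(x)$ likewise, and set
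\[
r_\eps(y,x)\triangleq h^\uparrow\Big(f(y)-\max_{j\in\cA_{g;\eps}(x)}g_j^x(y)\Big)+h^\downarrow\Big(\max_{i\in\cA_{f;\eps}(x)}f_i^x(y)-g(y)\Big),
\qquad R_{N;\eps}\triangleq\E_N\,r_\eps .
\]

\begin{definition}[{\cite[Definition 4.4 and Remark 4.5]{QCLP}}]
The set of \emph{composite $\eps$-strong d-stationary points} of (\ref{emp}) is
\[
\cD_{N;\eps}\triangleq\{x\in X: R_{N;\eps}(y,x)\ge\cM_N(x)\ \text{for all }y\in X\}.
\]
\end{definition}

These sets shrink as $\eps$ grows, and $\cD_{N;0}$ is the d-stationary set of (\ref{emp}) \cite[Lemma 4.3]{QCLP}. For nonrandom tolerances $\eps_N\ge0$, our object of study is the \emph{cluster set}
\[
\cC\triangleq\Big\{\bar x\in X:\ \liminf_{N\to\infty}\dist(\bar x,\cD_{N;\eps_N})=0\Big\}.
\]

Convex differentiable functions are $C^1$. Let $L=L(\xi)$ be the largest gradient norm of a piece on $X$, and let $\vartheta(s)\le2L$ be the largest modulus of continuity of these gradients on $X$. Fix $x^0\in X$. Let $H=H(\omega)$ be a common Lipschitz constant of $h^\uparrow$ and $h^\downarrow$ on the interval
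\begin{equation}\label{interval}
\{t:|t-m(x^0)|\le1+4L\operatorname{diam}X\}.
\end{equation}
Every argument of $h$, $h^\uparrow$ or $h^\downarrow$ below lies in this interval. On $X$, the function $\cL$ is $2HL$-Lipschitz and $r_\eps(\cdot,x)$ is $4HL$-Lipschitz.

\begin{lemma}\label{lm:major}
For $x,y\in X$ we have $0\le r_\eps(y,x)-\cL(y)\le4HL\|y-x\|$. If $\|y-x\|\le s$ and $2Ls\le\eps$, the upper bound improves to $2H\vartheta(s)\|y-x\|$.
\end{lemma}

\begin{proof}
By convexity, $g(y)-\max_{j\in\cA_{g;\eps}(x)}g_j^x(y)\ge0$. A maximizing index at $x$ shows that this difference is at most $2L\|y-x\|$. If $j$ is maximizing at $y$, then $g_j(x)\ge g(x)-2L\|y-x\|$. In the second case, therefore, $j\in\cA_{g;\eps}(x)$, and the difference is at most $g_j(y)-g_j^x(y)\le\vartheta(s)\|y-x\|$. The same holds for $f$. Now use the monotonicity and the Lipschitz continuity of $h^\uparrow$ and $h^\downarrow$.
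\end{proof}

In particular, $\cD_{N;\eps}$ contains the global minimizers of $\cM_N$ and is nonempty.

\section{Consistency under First Moments}

\begin{assumption}\label{as:first}
$\E|\cL(x^0)|+\E[HL]<\infty$.
\end{assumption}

This follows from the hypotheses of \cite[Theorem 5.6]{QCLP}, under which $\cL(x^0)$ is integrable and $H$ and $L$ are square integrable.

\begin{theorem}\label{th:first}
Under Assumption~\ref{as:first}, almost surely, for every $\eps>0$,
\[
\lim_{N\to\infty}\ \sup_{x\in\cD_{N;\eps}}\dist(x,\cD)=0 .
\]
\end{theorem}

\begin{proof}
Let $Y_{\eps,s}=2H\vartheta(s)+4HL\,\one\{2Ls>\eps\}\le8HL$. By dominated convergence, $\E Y_{\eps,s}\to0$ as $s\downarrow0$, and $\cM$ has directional derivatives in all feasible directions. Almost surely, $\cM_N\to\cM$ uniformly on $X$, and $\E_NY_{\eps,s}\to\E Y_{\eps,s}$ for all rational $\eps,s>0$. We work on this event. By monotonicity it suffices to treat rational $\eps$.

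Let $x^N\in\cD_{N;\eps}$ converge along a subsequence to $\bar x$, and let $y\in X$ satisfy $\|y-\bar x\|<s$. For large $N$ in the subsequence, Lemma~\ref{lm:major} gives
\[
\cM_N(x^N)\le R_{N;\eps}(y,x^N)\le\cM_N(y)+\|y-x^N\|\,\E_NY_{\eps,s}.
\]
Hence $\cM(y)-\cM(\bar x)\ge-\|y-\bar x\|\,\E Y_{\eps,s}$. Letting $y\to\bar x$ along segments and then $s\downarrow0$ shows that $\bar x\in\cD$. Compactness of $X$ completes the proof.
\end{proof}

Vanishing tolerances require some condition on the distribution.

\begin{proposition}\label{pr:null}
For every sequence $\eps_N\to0$ there is a problem with affine pieces and $H,L\le1$ such that $\cD=\{-1\}$ and $0\in\cC$ almost surely.
\end{proposition}

\begin{proof}
By enlarging the tolerances we may assume that they are positive and nonincreasing. Take $X=[-1,1]$, $f=\max(0,x-\xi)$, $g=\max(0,-x)$ and $h=h^\uparrow=(\,\cdot+5)_+$. Let $\xi=2\eps_J$, where $\PP(J=k)=2^{-k}$ for $k\ge1$. The left derivative of $\cM$ equals $1$ on $(-1,0]$ and $\PP(\xi<x)>0$ at $x>0$. Thus $\cD=\{-1\}$.

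Since $\sum_NN2^{-N}<\infty$, almost surely $\min_{n\le N}\xi^n\ge2\eps_N$ for all large $N$. At $x=2\eps_N$, only the zero piece of $g$ is $\eps_N$-active. Therefore $R_{N;\eps_N}(y,x)=5+\E_Nf(y)\ge5=\cM_N(x)$ for all $y\in X$.
\end{proof}

\section{Second-order Consistency with Vanishing Tolerances}

In the last example, every observation has a kink at the same point. We now spread the kinks out. From here on, $k_f+k_g\ge3$, the pieces and $h$ are $C^2$, and we use the standard splitting $(h^\uparrow)'=(h')_+$, $(h^\downarrow)'=-(h')_-$. Let $L_2$ bound the Hessians of the pieces on $X$, let $H_2$ bound $h''$ on (\ref{interval}), and let $W$ be a random variable with
\[
W\ \ge\ 1+L+H+L_2+H_2+4HL+2HL_2+4H_2L^2 .
\]
The \emph{leaders} at $x$ are the smallest indices $i,j$ with $f_i(x)=f(x)$ and $g_j(x)=g(x)$. The \emph{deficits} of the other pieces are the numbers $f(x)-f_{i'}(x)$ for $i'\ne i$ and $g(x)-g_{j'}(x)$ for $j'\ne j$. The \emph{gap} $\gamma(x)$ is the smallest deficit. It is $2L$-Lipschitz on $X$, so $d(x)\triangleq\min\{1,\gamma(x)/(2W)\}$ is $1$-Lipschitz.

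\begin{assumption}\label{as:density}
Assumption~\ref{as:first} holds, and $\cM$ is $C^2$ on an open set $U$ of $\R^p$ contained in $X$. There are $\alpha,K>0$ such that $\E e^{\alpha W}<\infty$ and
\[
\E\big[e^{\alpha W}\one\{\gamma(x)\le t\}\big]\le Kt\qquad\text{for all }x\in U,\ t>0 .
\]
\end{assumption}

Freeze the leaders $i,j$ at $x$ and define
\[
\cL_x(y)=h(f_i(y)-g_j(y)),\qquad
\ell_x(y)=h^\uparrow(f_i(y)-g_j^x(y))+h^\downarrow(f_i^x(y)-g_j(y)).
\]
The function $\ell_x$ is convex and $W$-Lipschitz on $X$, and it majorizes $\cL_x$. At $x$ both have the value $\cL(x)$ and the same gradient, which we call $\psi(x)$. Let $\Psi_N=\E_N\psi$ and
\[
A(x)\triangleq\E\,\nabla^2\cL_x(x),\qquad
Q(x)\triangleq\E\big[h'(m(x))_+\nabla^2g_j(x)+h'(m(x))_-\nabla^2f_i(x)\big].
\]
Thus $A$ is the mean curvature between kinks, and $Q\succeq0$ is the curvature added by linearization. For affine pieces, $Q=0$. The definitions give, for $x,y\in X$,
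\begin{align}
&r_\eps(y,x)=\ell_x(y)\ \text{ and }\ \cL(y)=\cL_x(y)\qquad\text{if }\gamma(x)\ge2W\|y-x\|,\label{F1}\\
&r_\eps(y,x)\ge\ell_x(y)-2W\|y-x\|\,\one\{\gamma(x)\le\eps\},\label{F2}\\
&\|\psi(x)\|\le W/2,\qquad\|\psi(x)-\psi(y)\|\le W\|x-y\|+W\one\{d(x)\le\|x-y\|\}.\label{F3}
\end{align}
For each $x\in U$ we have $\gamma(x)>0$ almost surely, so $\nabla\cM(x)=\E\psi(x)$. Write
\[
\tau_N\triangleq\frac{\log N}{N},\qquad\Delta_N\triangleq\Psi_N-\nabla\cM .
\]

\begin{lemma}\label{lm:osc}
Let Assumption~\ref{as:density} hold and let $V\subset U$ be compact. Almost surely, for all large $N$, the following hold for all $x,y\in V$, $t\ge0$ and $b\in\{1,\dots,N\}$.
\begin{itemize}
\item[(a)] $\E_N[W\one\{W\ge b,\ d(x)\le t\}]\le C(t/b+\tau_N)$.
\item[(b)] $\|\Delta_N(x)\|\le C\sqrt{\tau_N}$ and $\|\Delta_N(x)-\Delta_N(y)\|\le C(\sqrt{\tau_N\|x-y\|}+\tau_N)$.
\item[(c)] $|\cM_N'(x;v)-\Psi_N(x)^\top v|\le C\tau_N\|v\|$ for all $v$. Hence every $x\in\cD_{N;0}\cap V$ satisfies $\|\Psi_N(x)\|\le C\tau_N$ and $\|\nabla\cM(x)\|\le C\sqrt{\tau_N}$.
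\end{itemize}
\end{lemma}

\begin{proof}
For $t<1$, splitting according to $k\le W<k+1$ gives
\[
\E\big[e^{\alpha W/2}\one\{d(x)\le t\}\big]\le\sum_{k\ge1}e^{-\alpha k/2}\,2K(k+1)t\le Ct .
\]
The final bound is clear for $t\ge1$. We use Bernstein's inequality in the following form \cite[Theorem 2.10]{BLM}. If $\E|Y|^k\le\nu\,k!\,C^k$ for all $k\ge1$, then $|\E_NY-\E Y|\le C'(\sqrt{\nu u/N}+u/N)$ except with probability $2e^{-u}$, where $C'$ depends only on $C$.

By the display and (\ref{F3}), this applies with $\nu=1$ to the coordinates of $\psi(x)$, and with $\nu=\|x-y\|$ to those of $\psi(x)-\psi(y)$. Since $\one\{W\ge b\}\le W/b$, it applies with $\nu=t/b$ to the variable in (a). Restrict $x,y$ to a $1/N$-net of $V$ of polynomial size, and $t$ to the positive multiples of $1/N$ up to $1$. With $u$ a large multiple of $\log N$, the Borel--Cantelli lemma proves (a) and (b) for these parameters.

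Because $d$ is $1$-Lipschitz and at most $1$, (a) extends to all $x$ and $t$. By (\ref{F3}) and (a), $\Delta_N$ changes by at most $C\tau_N$ between a point and its nearest net point, which extends (b). Finally, $|\cL'(x;v)-\psi(x)^\top v|\le W\|v\|\one\{d(x)=0\}$, so (c) follows from (a) and (b).
\end{proof}

\begin{lemma}\label{lm:ulln}
Under Assumption~\ref{as:density}, the following holds almost surely. Whenever $N\to\infty$, $x\to\bar x\in U$ and $s\downarrow0$, we have $\E_N\nabla^2\cL_x(x)\to A(\bar x)$ and, uniformly for bounded $u$,
\begin{align}
\E_N(\ell_x-\cL_x)(x+su)&=\tfrac12s^2u^\top Q(\bar x)u+o(s^2),\label{U1}\\
\E_N\ell_x(x+su)&=\cM_N(x)+s\Psi_N(x)^\top u+\tfrac12s^2u^\top[A(\bar x)+Q(\bar x)]u+o(s^2).\label{U2}
\end{align}
\end{lemma}

\begin{proof}
Consider $\nabla^2\cL_x(x)$, $s^{-2}(\ell_x-\cL_x)(x+su)$ and $s^{-2}[\cL_x(x+su)-\cL(x)-s\psi(x)^\top u]$ as random functions of $(x,s,u)$. By the mean value theorem,
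\[
(\ell_x-\cL_x)(y)=h'(t_1)_+\,(g_j-g_j^x)(y)+h'(t_2)_-\,(f_i-f_i^x)(y)
\]
with $t_1,t_2$ within $2L\|y-x\|$ of $m(x)$. Taylor's formula therefore extends all three functions to $s=0$. They are bounded by $CW$ for bounded $u$, and they are continuous wherever $\gamma(x)>0$.

If a random function on a compact set has an integrable envelope and is almost surely continuous at each fixed point, then its mean is continuous and its sample averages converge uniformly, almost surely \cite[Lemma 1]{Tauchen}. Apply this on countably many compact sets.
\end{proof}

\begin{theorem}\label{th:second}
Let Assumption~\ref{as:density} hold. For any tolerances, $\cC\cap U\subset\cD$ almost surely. For each compact $V\subset U$ there is a constant $C_V$ such that, if $\lambda\ge1$ and $\eps_N\ge\lambda\tau_N$ for all large $N$, then almost surely
\[
\nabla^2\cM(\bar x)+Q(\bar x)\succeq-C_V\lambda^{-1/3}I_p\qquad\text{for all }\bar x\in\cC\cap V .
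\]
In particular, $\nabla^2\cM+Q\succeq0$ on $\cC\cap U$ if $\eps_N/\tau_N\to\infty$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lm:osc} on a compact neighborhood of $V$. Part (c) gives the first assertion. Put $\eps=\lambda\tau_N$, $b=\lceil\lambda^{1/3}\rceil$ and $s=\eps/(2b)$. Let $x\in\cD_{N;\eps}$ tend to $\bar x$ along a subsequence, and let $y_\pm=x\pm sv$ for a unit vector $v$. By (\ref{F1}) and Lemma~\ref{lm:major},
\[
r_\eps(y_\pm,x)-\cL(y_\pm)\le(\ell_x-\cL_x)(y_\pm)+\one\{d(x)\le s\}\big(Ws^2+Ws\,\one\{W\ge b\}\big).
\]
Average over the sample and add the two inequalities. With (\ref{U1}) and Lemma~\ref{lm:osc}(a), this gives
\[
0\le\cM_N(y_+)+\cM_N(y_-)-2\cM_N(x)+s^2v^\top Q(\bar x)v+Cs(s/b+\tau_N)+o(s^2).
\]
Integrating the directional derivatives and using Lemma~\ref{lm:osc}(b) and (c), we also obtain
\[
\cM_N(y_+)+\cM_N(y_-)-2\cM_N(x)\le s^2v^\top\nabla^2\cM(\bar x)v+Cs(\sqrt{s\tau_N}+\tau_N)+o(s^2).
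\]
Divide by $s^2$ and note that $\tau_N/s\le4\lambda^{-2/3}$.
\end{proof}

\section{The Critical Tolerance}

We now fix $\bar x\in U$ with $\nabla\cM(\bar x)=0$ and write $A=A(\bar x)$, $Q=Q(\bar x)$ and $B=A+Q$. Each observation receives a \emph{mark} $(a,w)$ that describes its nearest tie at $x$. If the first piece with deficit $\gamma(x)$ is $f_{i'}$, let
\[
a=\nabla f_{i'}(x)-\nabla f_i(x),\qquad w=h'(m(x)).
\]
If it is $g_{j'}$, let $a=\nabla g_{j'}(x)-\nabla g_j(x)$ and $w=-h'(m(x))$. The kink is convex when $w>0$ and concave when $w<0$. Let $\gamma_2(x)$ be the second smallest deficit, or $+\infty$ if there is none.

\begin{assumption}\label{as:sharp}
Assumption~\ref{as:density} holds with a constant $W$, and:
\begin{itemize}
\item[(a)] $\nabla^2\cM(\bar x)$ and $A$ are nonsingular, and $B$ and $\operatorname{Cov}\psi(\bar x)$ are positive definite.
\item[(b)] There is a finite measure $\pi$ on $\R^p\times\R$ such that, as $x\to\bar x$ and $t\downarrow0$,
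\[
t^{-1}\PP(\gamma_2(x)\le t)\to0,\qquad t^{-1}\E\big[\phi(a,w)\one\{\gamma(x)\le t\}\big]\to\int\phi\,d\pi
\]
for every bounded continuous $\phi$.
\item[(c)] There are finitely many $C^1$ maps $\Pi_l:U\to\R^2$, each of rank two at $\bar x$, such that
\[
\PP(\gamma(x)\le t,\ \gamma(y)\le t)\le\frac{Kt^2}{\min_l\|\Pi_l(x)-\Pi_l(y)\|}\qquad\text{for all }x,y\in U,\ t>0 .
\]
\end{itemize}
\end{assumption}

The set $U$ may be taken to be a small neighborhood of $\bar x$. Condition (b) says that ties occur one at a time and have a limiting law. Condition (c) says that the set of tied observations changes in at least two directions; in particular $p\ge2$. Section~\ref{sec:app} verifies both for piecewise affine regression. All marks satisfy $\|a\|\le2W$ and $|w|\le W$.

\subsection{An entropy program}

Let $\Lambda=dt\otimes\pi$ on $[0,\infty)\times\R^p\times\R$. For $u\in\R^p$ and a measurable function $\rho(t,a,w)\ge0$, define
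\begin{gather*}
k_u(t,a,w)\triangleq\big(w_+-w_-\one\{t\le1\}\big)\,(a^\top u-t)_+,\\
\Ent(\rho)\triangleq\int(\rho\log\rho-\rho+1)\,d\Lambda,\qquad
\Phi_\rho(u)\triangleq\tfrac12u^\top Bu+\int k_u\,\rho\,d\Lambda .
\end{gather*}
Since $k_u=0$ for $t\ge2W\|u\|$, the function $\Phi_\rho$ is finite and continuous when $\Ent(\rho)<\infty$. The constant in our main result is the value of a convex program over such $\rho$:
\begin{equation}\label{rate}
\cI=\cI(\bar x)\triangleq\inf\big\{\Ent(\rho):\ \Phi_\rho(u)\ge0\ \text{for all }u\in\R^p\big\}.
\end{equation}
Informally, the observations with a gap of order $\eps$ form a point process with intensity $N\eps\Lambda$. Strong d-stationarity requires this process to resemble $N\eps\rho\Lambda$ for a feasible $\rho$, which has probability about $e^{-N\eps\cI}$. To make this precise, put
\[
\zeta_x\triangleq(\gamma(x)/\eps,\,a,\,w),\qquad
\kappa_u\triangleq\eps^{-1}\big[r_\eps(x+\eps u,x)-\ell_x(x+\eps u)\big].
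\]
Both depend on $x$, $\eps$ and $\omega$. The function $\kappa_u$ is $2W$-Lipschitz in $u$, and by (\ref{F1}) it vanishes if $\gamma(x)\ge2W\eps\|u\|$. By (\ref{U2}), almost surely,
\begin{equation}\label{expand}
\frac{R_{N;\eps}(x+\eps u,x)-\cM_N(x)}{\eps^2}=\frac{\Psi_N(x)^\top u}{\eps}+\tfrac12u^\top Bu+\frac{\E_N\kappa_u}{\eps}+o(1)
\end{equation}
as $N\to\infty$, $x\to\bar x$ and $\eps\downarrow0$, uniformly for bounded $u$. Assumption~\ref{as:sharp} is in force for the rest of this section.

\begin{lemma}\label{lm:marks}
Let $\phi$ be bounded, measurable, continuous $\Lambda$-almost everywhere, and zero for large $t$. As $x\to\bar x$ and $\eps\downarrow0$, we have $\eps^{-1}\E\phi(\zeta_x)\to\int\phi\,d\Lambda$ and $\E|\kappa_u-k_u(\zeta_x)|=o(\eps)$ for each $u$. Moreover,
\begin{equation}\label{hessian}
\lim_{\eps\downarrow0}\frac{\nabla\cM(\bar x+\eps u)-\nabla\cM(\bar x)}{\eps}=Au+\int w\,(a^\top u)_+\,a\,d\pi .
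\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{as:sharp}(b) gives the first claim for $\phi=\one\{t\le s\}\phi_0(a,w)$ with $\phi_0$ continuous. Linear combinations of these functions approximate continuous functions uniformly on compact sets. So the rescaled laws of $\zeta_x$ converge weakly on each set $\{t\le s\}$, and the first claim follows.

Both $\kappa_u$ and $k_u(\zeta_x)$ are bounded and vanish unless $\gamma(x)\le2W\eps\|u\|$, an event of probability $O(\eps)$. The event $\gamma_2(x)\le2W\eps\|u\|$ has probability $o(\eps)$. On the remaining event exactly one piece competes with a leader. Write $t=\gamma(x)/\eps$. If the competitor is a piece of $f$, then passing from $\ell_x$ to $r_\eps$ raises the argument of $h^\uparrow$ by $\eps(a^\top u-t)_++O(\eps^2)$ and that of $h^\downarrow$ by $\eps(a^\top u-t)_+\one\{t\le1\}$. If it is a piece of $g$, the arguments of $h^\downarrow$ and $h^\uparrow$ are lowered by these respective amounts. In both cases $\kappa_u=k_u(\zeta_x)+O(\eps)$.

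For (\ref{hessian}), use the same three events at $x=\bar x$. The event without a competitor contributes $Au$ by bounded convergence. With one competitor, $\psi$ changes by $wa+O(\eps)$ if the leader changes, and by $O(\eps)$ otherwise. The leader changes when $t<a^\top u$, up to an error $O(\eps)$ in this inequality. By the first claim, this event contributes $\int wa\,\one\{t<a^\top u\}\,d\Lambda$.
\end{proof}

Hessians with a boundary term as in (\ref{hessian}) are familiar from $k$-means \cite{Pollard}.

\begin{lemma}\label{lm:entropy}
\begin{itemize}
\item[(a)] $0\le\cI\le\pi(w<0)$, and $\cI=0$ if and only if $\nabla^2\cM(\bar x)+Q\succeq0$.
\item[(b)] With the supremum taken over finite families $\theta_l\ge0$, $u_l\in\R^p$,
\[
\cI=\sup\Big\{\int\big(1-e^{\sum_l\theta_lk_{u_l}}\big)\,d\Lambda-\tfrac12\sum_l\theta_l\,u_l^\top Bu_l\Big\}.
\]
\item[(c)] Given $\cI'>\cI$ and $s_1\ge1$, there are $\eta\in(0,1)$ and $\rho$ such that $\Ent(\rho)<\cI'$ and $\Phi_\rho(u)>0$ for $\eta/(4W)\le\|u\|\le s_1$. The function $\rho$ equals $0$ for $t\le\eta$ and $1$ for $t>2Ws_1$. In between, it is continuous and bounded away from $0$ and $\infty$.
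\end{itemize}
\end{lemma}

\begin{proof}
The function $\rho_*=1-\one\{w<0,\,t\le1\}$ has entropy $\pi(w<0)$ and satisfies $\Phi_{\rho_*}(u)>0$ for $u\neq0$. This gives the bounds in (a).

(b) The inequality $\ge$ follows from $\rho\log\rho-\rho+1\ge\rho k+1-e^k$. For the converse, take $\cI'<\cI$ and a dense sequence of nonzero vectors $u_l$. Suppose that for every $n$ some $\rho_n$ with $\Ent(\rho_n)\le\cI'$ satisfies the constraints at $u_1,\dots,u_n$. These functions are uniformly integrable on each set $\{t\le s\}$. A subsequence therefore converges weakly in $L^1$ on all these sets. The limit is feasible in (\ref{rate}) and, by lower semicontinuity, has entropy at most $\cI'$. This is impossible.

So finitely many constraints already force $\Ent>\cI'$. Since $\rho_*$ is a Slater point, Lagrange duality \cite[Section 8.6]{Luen} gives $\theta_l\ge0$ with $\Ent(\rho)-\sum_l\theta_l\Phi_\rho(u_l)\ge\cI'$ for all $\rho$ of finite entropy. Substitute $\rho=\exp(\sum_l\theta_lk_{u_l})$.

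(a) By (\ref{hessian}), $\Phi_1(u)\ge\frac12u^\top(\nabla^2\cM(\bar x)+Q)u$, with equality when $2W\|u\|\le1$. If the matrix is positive semidefinite, then $\rho\equiv1$ is feasible and $\cI=0$. Otherwise $\Phi_1(u)<0$ for some $u$. Then (b) gives $\cI\ge-\theta\Phi_1(u)-O(\theta^2)>0$ for small $\theta>0$.

(c) Start from a feasible $\rho$ with entropy below $\cI'$, and set it to $1$ for $t>2Ws_1$. This does not raise the entropy or change $\Phi_\rho$ on $\BB(0,s_1)$. Each of the next four changes can be made with an arbitrarily small increase in entropy.

First, multiply $\rho$ by a factor slightly below $1$ on $\{t\le2Ws_1\}$. Since $B\succ0$, now $\Phi_\rho(u)>0$ for $0<\|u\|\le s_1$. Second, set $\rho=0$ on $\{w<0,\,t\le\eta'\}$ for a small $\eta'>0$. This can only increase $\Phi_\rho$. Third, set $\rho=0$ on $\{t\le\eta\}$. Positivity persists for $0<\|u\|\le\eta'/(2W)$ because $k_u\rho\ge0$ there, and it persists on the remaining compact annulus if $\eta$ is small. Fourth, on $\{\eta<t\le2Ws_1\}$, truncate $\rho$ to $[1/n,n]$ and approximate it in $L^1$ by a continuous function with the same bounds. For large $n$ and a close approximation, positivity persists on the stated compact annulus.
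\end{proof}

\subsection{Two auxiliary estimates}

The first estimate moves the base point of the majorant.

\begin{lemma}\label{lm:move}
If $x,x',y\in X$, $\|x-x'\|\le\delta$ and $0\le\eps'\le\eps-2W\delta$, then
\[
R_{N;\eps'}(y,x')\ge R_{N;\eps}(y,x)-W\delta\,(\|y-x\|+\delta).
\]
\end{lemma}

\begin{proof}
Every piece that is $\eps'$-active at $x'$ is $\eps$-active at $x$. Differentiating $\varphi^x(y)$ in $x$ shows that $|\varphi^{x'}(y)-\varphi^x(y)|\le L_2\delta(\|y-x\|+\delta)$ for each piece $\varphi$. The claim follows from the monotonicity of $h^\uparrow,h^\downarrow$ and $2HL_2\le W$.
\end{proof}

The second is a form of the local limit theorem. We include its proof because we need uniformity in the law and make no lattice assumption.

\begin{lemma}\label{lm:walk}
Let $T_n$ be a sum of $n\ge1$ independent copies of a random vector $Y\in\R^p$ with $\|Y\|\le W$ and $\operatorname{Cov}Y\succeq\mu I_p$, where $\mu>0$. There are $K_0$ and $C$, depending only on $p,W,\mu$, such that for all $v$ and $s\ge0$,
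\begin{align}
\PP(\|T_n-v\|\le s)&\le C(1+s)^pn^{-p/2},\label{W1}\\
\PP(\|T_n-v\|\le K_0)&\le Cn^{-p/2}\exp\big(-\|v-\E T_n\|^2/(Cn)\big).\label{W2}
\end{align}
For each $D>0$ there is $C_D$, depending only on $D,p,W,\mu$, such that
\begin{equation}\label{W3}
\PP(\|T_n\|\le K_0)\ge n^{-p/2}/C_D\qquad\text{if }\|\E T_n\|\le D\sqrt n\text{ and }n\ge C_D .
\end{equation}
\end{lemma}

\begin{proof}
On a fixed ball about the origin, the characteristic function of $Y$ has modulus at most $e^{-\mu\|\theta\|^2/4}$. Let $\phi$ be a Schwartz function whose Fourier transform is supported in that ball, and let $G$ be the density of $\mathcal N(0,\operatorname{Cov}Y)$. Fourier inversion and the substitution $\theta\mapsto\theta/\sqrt n$ show that $n^{p/2}\E\phi(T_n-v)$ is bounded and equals
\[
G\big((v-\E T_n)/\sqrt n\big)\int\phi+o(1),
\]
uniformly in $v$ and in the law of $Y$.

Let $\phi_0$ be the squared modulus of the characteristic function of a smooth probability density with small support. It is admissible, and $0\le\phi_0\le1=\phi_0(0)$. Taking $\phi=\phi_0$ and covering by small balls gives (\ref{W1}). The function $\phi(y)=(1-\|y\|^2/K_0^2)\phi_0(y)$ is also admissible. It lies below the indicator of $\BB(0,K_0)$ and has positive integral for large $K_0$. This gives (\ref{W3}).

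For (\ref{W2}) we may assume that $n\ge2$ and $\|v-\E T_n\|\ge2K_0$. On the event in question, one half of the centered sum has norm at least $\|v-\E T_n\|/4$. Apply Hoeffding's inequality to that half and (\ref{W1}) to the other.
\end{proof}

We shall change the law of $\omega$ by densities proportional to functions that are bounded by $C$ and differ from $1$ with probability $O(\eps)$. Call the resulting laws \emph{mild}. Under a mild law, $\psi(x)$ has mean $\nabla\cM(x)+O(\eps)$. For small $\eps$ and $x$ near $\bar x$, its covariance is close to $\operatorname{Cov}\psi(\bar x)$. Hence Lemma~\ref{lm:walk} applies with fixed constants to
\[
S_n(x)\triangleq n\Psi_n(x)=\sum_{l\le n}\psi(x;\omega^l).
\]
We take $\mu>0$ so small that also $B\succeq\mu I_p$ and $\|\nabla\cM(x)-\nabla\cM(y)\|\ge\mu\|x-y\|$ on a closed ball $V\subset U$ about $\bar x$.

\subsection{The threshold}

We can now state the main result, with the convention $1/0=\infty$.

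\begin{theorem}\label{th:main}
Let Assumption~\ref{as:sharp} hold at the stationary point $\bar x$, and let $\cI(\bar x)$ be given by (\ref{rate}).
\begin{itemize}
\item[(a)] If $\displaystyle\liminf_{N\to\infty}\frac{N\eps_N}{\log N}>\frac1{\cI(\bar x)}$, then $\bar x\notin\cC$ almost surely.
\item[(b)] If $\displaystyle\limsup_{N\to\infty}\frac{N\eps_N}{\log N}<\frac1{\cI(\bar x)}$, then $\bar x\in\cC$ almost surely.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Choose $c$ with $1/\cI<c<\liminf\eps_N/\tau_N$, and put $\eps=c\tau_N$. By Lemma~\ref{lm:entropy}(b) there are $\theta_l$, $u_l$ and $\delta>0$ such that $c(J-2\delta)>1$, where
\[
q=\tfrac12\sum_l\theta_lu_l^\top Bu_l,\qquad J=\int\big(1-e^{\sum_l\theta_lk_{u_l}}\big)\,d\Lambda-q .
\]
Write $\kappa=\sum_l\theta_l\kappa_{u_l}$.

We first pass to a grid. For $x\in V\cap N^{-1}\mathbb Z^p$, let $\nu_N(x)$ be the number of $n\le N$ with $\gamma(x;\omega^n)\le2W\sqrt p/N$. Then $\PP(\nu_N(x)\ge k)\le C^k/k!$. A union bound and the Borel--Cantelli lemma give $\max_x\nu_N(x)=o(\log N)$ almost surely. The losses of all other observations are $C^2$ on $\BB(x,\sqrt p/N)$. Hence, uniformly over grid points $x$, points $y$ in this ball and unit vectors $v$,
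\begin{equation}\label{flat}
|\cM_N'(y;v)-\Psi_N(x)^\top v|\le W(\sqrt p+\nu_N(x))/N=o(\tau_N).
\end{equation}

Suppose that points $\hat x\in\cD_{N;\eps_N}$ tend to $\bar x$ along a subsequence, and let $x$ be a nearest grid point to $\hat x$. By Lemma~\ref{lm:osc}(c), $\|x-\bar x\|\le C\sqrt{\tau_N}$. Since $\hat x$ is d-stationary, (\ref{flat}) gives $\Psi_N(x)=o(\eps)$ and then $\cM_N(x)-\cM_N(\hat x)=o(\eps^2)$. Lemma~\ref{lm:move} yields, for each $l$,
\[
R_{N;\eps}(x+\eps u_l,x)\ge R_{N;\eps_N}(x+\eps u_l,\hat x)-o(\eps^2)\ge\cM_N(x)-o(\eps^2).
\]
By (\ref{expand}), for large $N$ in the subsequence the following event occurs:
\[
F_N(x)=\Big\{\|S_N(x)\|\le\log N,\quad\sum_{n\le N}\kappa(\omega^n)\ge-N\eps(q+\delta)\Big\}.
\]

It remains to bound its probability for a fixed grid point $x$ within $C\sqrt{\tau_N}$ of $\bar x$. The law $\widetilde\PP$ with density $e^\kappa/\E e^\kappa$ is mild. By Lemma~\ref{lm:marks}, $\E e^\kappa=1-\eps(J+q+o(1))$, uniformly in these $x$. Therefore (\ref{W1}) gives
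\[
\PP(F_N(x))\le e^{N\eps(q+\delta)}(\E e^\kappa)^N\,\widetilde\PP(\|S_N(x)\|\le\log N)\le C(\log N)^pN^{-p/2}N^{-c(J-2\delta)} .
\]
There are at most $C(N\log N)^{p/2}$ such grid points. The total is summable in $N$, and the Borel--Cantelli lemma proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
Choose $c$ with $\limsup\eps_N/\tau_N<c<1/\cI$, and put $\eps=c\tau_N$. By Lemma~\ref{lm:osc}(a) there is a constant $C_1$ such that, almost surely for large $N$,
\begin{equation}\label{few}
\E_n\one\{\gamma(x)\le\eps\}\le C_1\eps\qquad\text{for all }n\ge N,\ x\in V .
\end{equation}
Let $s_1=\max(1,16WC_1/\mu)$. Take $\eta$ and $\rho$ from Lemma~\ref{lm:entropy}(c), and $\delta\in(0,1)$, such that
\[
\beta\triangleq c(1+\delta)(\Ent(\rho)+\delta)<1 .
\]
Put $s_0=\eta/(4W)$, and let $2\nu>0$ be the minimum of $\Phi_\rho$ on $\{s_0\le\|u\|\le s_1\}$. Below, $n$ ranges over the integers in $[N,(1+\delta)N]$, and $x$ ranges over $O_N=\BB(\bar x,N^{-1/2})$.

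\smallskip\noindent\emph{Step 1: a change of measure.}
Let $\varrho_x=\rho(\zeta_x)/\E\rho(\zeta_x)$. Under $\PP_x$, let the observations be independent with the mild law of density $\varrho_x$. Call a set $T$ of indices \emph{typical at $x$} if $\gamma(x;\omega^l)>\eta\eps$ for all $l\in T$, and
\begin{align*}
\sum_{l\in T}\log\varrho_x(\omega^l)&\le|T|\,\eps\,(\Ent(\rho)+\delta),\\
\sum_{l\in T}\kappa_u(\omega^l)&\ge|T|\,\eps\,\big(\nu-\tfrac12u^\top Bu\big)\qquad\text{for }s_0\le\|u\|\le s_1 .
\end{align*}
A fixed set with $|T|\ge N/3$ is typical with $\PP_x$-probability $1-o(1)$, uniformly in $x$. Indeed, the gap condition holds $\PP_x$-almost surely. By Lemma~\ref{lm:marks}, the $\PP_x$-means of $\log\varrho_x$ and $\kappa_u$ are $\eps(\Ent(\rho)+o(1))$ and $\eps(\int k_u\rho\,d\Lambda+o(1))$. Their variances are $O(\eps)$ and $N\eps\to\infty$, so Chebyshev's inequality applies for each $u$. The sum of the $\kappa_u$ is Lipschitz on $\BB(0,s_1)$ with constant $2W\,\#\{l\in T:\gamma(x;\omega^l)\le2Ws_1\eps\}$. This is at most $C|T|\eps$ with probability $1-o(1)$, so a fixed finite net of vectors $u$ suffices.

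Let $G_n(x)$ be the event that $\{1,\dots,n\}$ is typical at $x$ and $\|S_n(x)\|\le K_0$. Define
\[
\Xi_n(x)=\prod_{l\le n}\varrho_x(\omega^l),\qquad Z_N=N^p\sum_n\int_{O_N}\Xi_n(x)\,\one_{G_n(x)}\,dx .
\]
On $G_n(x)$ we have $\Xi_n(x)\le N^\beta$.

\smallskip\noindent\emph{Step 2: the first moment.}
The $\PP_x$-mean of $S_n(x)$ is $O(\sqrt N)$. By (\ref{W3}), $\PP_x(\|S_n(x)\|\le K_0)\ge N^{-p/2}/C$. If $\{1,\dots,n\}$ is not typical, then one of its two halves is not typical. Condition on that half and apply (\ref{W1}) to the other. This shows that the atypical part of the event has $\PP_x$-probability $o(N^{-p/2})$. Hence
\[
\E Z_N=N^p\sum_n\int_{O_N}\PP_x(G_n(x))\,dx\ge N/C .
\]

\smallskip\noindent\emph{Step 3: a two-point bound.}
Fix $x,y\in O_N$ and two times $n\le n+j$ in our range. Let $s=N\|x-y\|$ and
\[
F=\{\|S_n(x)\|\le K_0,\ \|S_{n+j}(y)\|\le K_0\}.
\]
Under $\PP'$, let the observations be independent, the first $n$ with one mild law and the next $j$ with another. We claim that
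\begin{equation}\label{two}
\begin{gathered}
\PP'(F)\le CN^{-p/2}\,\Gamma_j(s)+Ce^{-(\log N)^2/C},\\
\text{where}\quad\Gamma_j(s)=(1+j)^{-p/2}\Big(e^{-s^2/(C(1+j))}+\one\{s\le(\log N)^2\}\Big).
\end{gathered}
\end{equation}
For $s\le(\log N)^2$, apply (\ref{W1}) to the first $n$ terms and, if $j\ge1$, conditionally to the next $j$.

Now let $s>(\log N)^2$. The mean of $S_n(y)-S_n(x)$ has norm at least $\mu s-O(\log N)$. Its summands are bounded, and by (\ref{F3}) their second moments add up to at most $Cs$. By Bernstein's inequality, $\|S_n(y)-S_n(x)\|\ge\mu s/2$ except with probability $Ce^{-s/C}$. Outside this exception, $\|S_n(x)\|\le K_0$ implies $\|S_n(y)\|\ge\mu s/3$, which rules out $F$ when $j=0$. When $j\ge1$, the sum of the next $j$ terms has mean $O(jN^{-1/2})=O(\sqrt j)$. By (\ref{W2}), the conditional probability that $\|S_{n+j}(y)\|\le K_0$ is then at most $C\Gamma_j(s)$. Together with (\ref{W1}) for $S_n(x)$, this proves (\ref{two}).

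\smallskip\noindent\emph{Step 4: the second moment.}
Call $x$ and $y$ \emph{separated} if $\min_l\|\Pi_l(x)-\Pi_l(y)\|\ge(\log N)^2/N$. In that case Assumption~\ref{as:sharp}(c) shows that $\rho(\zeta_x)$ and $\rho(\zeta_y)$ both differ from $1$ with probability at most $C/N$. Hence $\E[\varrho_x\varrho_y]=1+\operatorname{Cov}(\varrho_x,\varrho_y)\le1+C/N$, and
\[
\E\big[\Xi_n(x)\,\Xi_{n+j}(y)\,\one_{G_n(x)\cap G_{n+j}(y)}\big]\le(\E[\varrho_x\varrho_y])^n\,\PP'(F)\le C\,\PP'(F).
\]
Here $\PP'$ uses the density proportional to $\varrho_x\varrho_y$ for the first $n$ observations and $\varrho_y$ afterwards. If $x$ and $y$ are not separated, the same expectation is at most $N^\beta\,\PP_y(F)$. The bound (\ref{two}) applies in both cases.

Each $\Pi_l$ can be completed to a $C^1$ coordinate system near $\bar x$. So the points of $O_N\cap\BB(x,s/N)$ that are not separated from $x$ have volume at most $CN^{-p}(\log N)^4s^{p-2}$. Since $p\ge2$, it follows that
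\begin{align*}
N^p\int_{O_N}\Gamma_j(N\|x-y\|)\,dy&\le C+\frac{C(\log N)^{2p}}{1+j},\\
N^p\int_{\text{not separated}}\Gamma_j(N\|x-y\|)\,dy&\le\frac{C(\log N)^{2p}}{1+j}.
\end{align*}
Sum over $j\le N$ and over $n$, and integrate over $x$. The last term of (\ref{two}) contributes $o(1)$. We obtain
\[
\E Z_N^2\le CN\big(N+N^\beta(\log N)^{2p+1}\big)\le CN^2 .
\]
By the Cauchy--Schwarz inequality, $\PP(Z_N>0)\ge(\E Z_N)^2/\E Z_N^2\ge1/C$ for all large $N$. Thus, with positive probability, $Z_N>0$ for infinitely many $N$.

\smallskip\noindent\emph{Step 5: an exact solution.}
We work on the almost sure events of Lemmas~\ref{lm:osc} and~\ref{lm:ulln}. Let $N$ be large with $Z_N>0$, so that $G_n(x)$ occurs for some $n$ and $x$. None of the first $n$ observations has a tie in $\BB(x,2s_0\eps)$. On this ball $\cM_n$ is $C^2$, with Hessian $A+o(1)$. Since $\|\nabla\cM_n(x)\|\le K_0/N$, the map $y\mapsto y-A^{-1}\nabla\cM_n(y)$ is a contraction of a ball $\BB(x,C/N)$ into itself. Its fixed point $\hat x$ satisfies
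\[
\Psi_n(\hat x)=\nabla\cM_n(\hat x)=0,\qquad\cM_n(\hat x)=\cM_n(x)+O(N^{-2}).
\]
We show that $R_{n;\eps_n}(y,\hat x)\ge\cM_n(\hat x)$ for every $y\in X$.

If $\|y-x\|\le s_0\eps$, then (\ref{F1}) gives $R_{n;\eps_n}(y,\hat x)=\E_n\ell_{\hat x}(y)$. The function $\E_n\ell_{\hat x}$ is convex and has zero gradient at $\hat x$, so the inequality holds.

If $s_0\eps\le\|y-x\|\le s_1\eps$, note that $\eps_n+2W\|\hat x-x\|\le\eps$. Lemma~\ref{lm:move}, (\ref{expand}) and typicality give
\[
R_{n;\eps_n}(y,\hat x)\ge R_{n;\eps}(y,x)-o(\eps^2)\ge\cM_n(x)+(\nu-o(1))\eps^2\ge\cM_n(\hat x).
\]

If $\|y-x\|\ge s_1\eps$, then $\|y-\hat x\|\ge s_1\eps/2$. By (\ref{U2}), $\E_n\ell_{\hat x}-\cM_n(\hat x)\ge\frac\mu4(s_1\eps/2)^2$ on the sphere of radius $s_1\eps/2$ about $\hat x$. Convexity, (\ref{F2}) and (\ref{few}) then give
\[
R_{n;\eps_n}(y,\hat x)-\cM_n(\hat x)\ge\big(\mu s_1/8-2WC_1\big)\,\eps\,\|y-\hat x\|\ge0 .
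\]

Hence $\hat x\in\cD_{n;\eps_n}$ and $\|\hat x-\bar x\|\le2N^{-1/2}$. By Step 4, $\PP(\bar x\in\cC)>0$. This event is invariant under finite permutations of the observations, so it has probability one by the Hewitt--Savage zero-one law \cite{HS}.
\end{proof}

\begin{corollary}\label{co:limit}
Let Assumption~\ref{as:density} hold on $U$, and let Assumption~\ref{as:sharp} hold in a neighborhood of each point of $\cD\cap U$. Suppose that $N\eps_N/\log N\to c\in[0,\infty)$ and that $c\,\cI(\bar x)\ne1$ on $\cD\cap U$. Then, almost surely,
\[
\cC\cap U=\{\bar x\in\cD\cap U:\ c\,\cI(\bar x)<1\}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{th:second} gives $\cC\cap U\subset\cD$. The points of $\cD\cap U$ are isolated, hence countable. Apply Theorem~\ref{th:main} to each of them.
\end{proof}

\begin{remark}
For affine pieces, Lemma~\ref{lm:entropy}(a) shows that $\cI(\bar x)=0$ exactly at the local minimizers. As $c$ grows, each of the other stationary points leaves the cluster set at its own value $c=1/\cI(\bar x)$.

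The condition $x\in\cD_{N;\eps}$ consists of one convex program for each choice of $\eps$-active pieces for all observations. Their number is at most $(k_fk_g)^{N\E_N\one\{\gamma(x)\le\eps\}}$. By Lemma~\ref{lm:osc}(a), it is polynomial in $N$, uniformly on compact subsets of $U$, when $\eps=c\tau_N$. For fixed $\eps$ it is exponential at any $x$ with $\PP(\gamma(x)\le\eps)>0$.
\end{remark}

\section{Applications: Piecewise Affine Regression and Phase Retrieval}\label{sec:app}

\subsection{Piecewise affine regression}

Let $\xi\in\R^q$, $q\ge2$, have a continuous density $\varphi$ with compact support, and put $\hat\xi=(\xi,1)$. Let $z=m_0(\xi)+e$, where $m_0$ is continuous and $e$ is bounded, centered, nonconstant and independent of $\xi$. Take $h(t;z)=(t-z)^2$. Each piece is the inner product of $\hat\xi$ with its own coefficient vector. We fix the vector of one piece of $g$ at zero, and $x$ collects the others.

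For each unordered pair of pieces of $f$, and each such pair of $g$, let $v(x)\in\R^{q+1}$ be the difference of the two coefficient vectors. Let $v^\circ(x)$ consist of its first $q$ coordinates. Call $x$ \emph{generic} if all $v^\circ(x)$ are nonzero and no two of the vectors $v(x)$ are parallel.

\begin{proposition}
Let $\bar x\in\cD$ be a generic interior point of $X$. Then $\cM$ is $C^2$ near $\bar x$. If $\nabla^2\cM(\bar x)$ and $A=2\E[\nabla m(\bar x)\nabla m(\bar x)^\top]$ are nonsingular, then Assumption~\ref{as:sharp} holds at $\bar x$, with $B=A$.
\end{proposition}

\begin{proof}
The data are bounded, so $W$ can be taken constant. Let $U$ be a small ball of generic points about $\bar x$. Each deficit has the form $|v(x)^\top\hat\xi|$, so $\PP(\gamma(x)\le t)\le Ct$ on $U$. Multiplying $\hat\xi$ by an independent uniform variable on $[\frac12,1]$ gives a vector with bounded density and bounded support in $\R^{q+1}$. It follows that
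\[
\PP(|v^\top\hat\xi|\le t,\ |v'^\top\hat\xi|\le t)\le Ct^2/\|v\wedge v'\|,
\]
where $\|v\wedge v'\|$ is the area spanned by $v$ and $v'$. For differences from distinct pairs, this area is bounded below on $U$. In particular, $\PP(\gamma_2(x)\le t)\le Ct^2$.

For a single pair, choose a coordinate with $v_k(\bar x)\ne0$ and two other coordinates $k',k''$. The map $\Pi=(v_{k'}/v_k,\,v_{k''}/v_k)$ has rank two, and $\|\Pi(x)-\Pi(y)\|\le C\|v(x)\wedge v(y)\|$. This proves (c).

Let $F_v$ be the set of $\xi$ at which both pieces of the pair are maximal at $\bar x$. Put $a_v=\nabla_x(v(x)^\top\hat\xi)$. Put $w_v=2(m(\bar x;\xi)-z)$ for a pair of $f$, and its negative for a pair of $g$. Distinct tie hyperplanes meet in sets of zero surface measure. Integrating across each hyperplane, with dominated convergence, gives (b) with
\[
\int\phi\,d\pi=\sum_v\int_{F_v}\E\big[\phi(a_v,w_v)+\phi(-a_v,w_v)\,\big|\,\xi\big]\,\frac{\varphi(\xi)}{\|v^\circ(\bar x)\|}\,d\mathcal H^{q-1}(\xi),
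\]
where $\mathcal H^{q-1}$ is surface measure. The same holds at every point of $U$, and the resulting measure depends weakly continuously on that point.

The proof of (\ref{hessian}) used only the bound on $W$, the gap bound and (b), so it applies throughout $U$. By the symmetry $a\mapsto-a$, its right side equals $(A+\frac12\int w\,aa^\top d\pi)u$. This is linear in $u$ and continuous in the point, so $\cM$ is $C^2$. Finally, $Q=0$ and $\operatorname{Cov}\psi(\bar x)\succeq2\operatorname{Var}(e)A$, which gives (a).
\end{proof}

Saddle points of this kind occur already for $k_f=2$ and $g=0$. Let $\varphi$ be a product of even densities that are positive at $0$, and let $m(\bar x;\xi)=|\xi_1|$. Let $P$ be the second orthogonal polynomial of the law of $|\xi_1|$. Its roots are positive, so we may normalize it by $P(0)=1$. For $m_0=|\xi_1|+\theta P(|\xi_1|)$, the point $\bar x$ is stationary, with Hessian $A-\theta\int aa^\top d\pi$. Here $A\succ0$, and the integral is nonzero and independent of $\theta$. For all large $\theta$ the Hessian is therefore nonsingular with a negative eigenvalue, and $0<\cI(\bar x)<\infty$.

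\subsection{Amplitude-based phase retrieval}

In \cite[Theorem 8.5]{QCLP}, the measurement vectors are normalized so as to be bounded, and the tolerance is fixed. Neither is necessary. Let $p\ge2$, $\xi\sim\mathcal N(0,I_p)$, $\|x^*\|=1$ and $z=|\xi^\top x^*|+e$. The noise $e$ is independent of $\xi$, centered and sub-Gaussian, with variance $\sigma^2$. Take $h(t;z)=(t-z)^2$, $f=\max(\xi^\top x,-\xi^\top x)$, $g=0$ and $X=\BB(0,D)$ with $D>1$.

\begin{theorem}
There is $\lambda$ such that, if $\eps_N\ge\lambda\tau_N$, then almost surely
\[
\sup_{x\in\cD_{N;\eps_N}}\dist(x,\{\pm x^*\})=O(\sqrt{\tau_N}).
\]
For any measurable choice $x^N\in\cD_{N;\eps_N}$, with its sign changed so that $(x^N)^\top x^*\ge0$, the vector $\sqrt N(x^N-x^*)$ converges in distribution to $\mathcal N(0,\sigma^2I_p)$.
\end{theorem}

\begin{proof}
Let $x_1=x^\top x^*$ and $s=\|x-x_1x^*\|$. The formula for the mean absolute product of two Gaussian variables gives
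\[
\cM(x)=1+\sigma^2+x_1^2+s^2-\tfrac4\pi\big[s+x_1\arctan(x_1/s)\big].
\]
Near a nonzero point with $s=0$, the bracket equals $\frac\pi2|x_1|$ plus $s^3$ times an analytic function of $(x_1,s^2)$. So $\cM$ is $C^2$ away from the origin, and $\nabla^2\cM(\pm x^*)=2I_p$. Also
\[
\partial_s\cM=2s-\frac{4s^2}{\pi\|x\|^2},\qquad
\partial_{x_1}\cM=2x_1-\frac4\pi\Big(\arctan\frac{x_1}s+\frac{x_1s}{\|x\|^2}\Big).
\]
As in \cite{QCLP}, the nonzero stationary points are $\pm x^*$ and the points with $x_1=0$ and $s=2/\pi$. At the latter, $\partial_{x_1}^2\cM=-2$.

We may take $W=C(1+\|\xi\|^2+e^2)$, and $\gamma(x)=2|\xi^\top x|$. Splitting $\xi$ into its components along and orthogonal to $x$ verifies Assumption~\ref{as:density} on $U=\{\frac12<\|x\|<D\}$, for small $\alpha$.

For a unit vector $v$ and $t\ge0$,
\[
\cM_N(tv)=\E_Nz^2-2t\,\E_N[z|\xi^\top v|]+t^2\,\E_N(\xi^\top v)^2 .
\]
Almost surely and uniformly in $v$, the last average tends to $1$ and the middle one to a number in $[2/\pi,1]$. Stationarity along rays therefore confines $\cD_{N;0}$ to a fixed compact set $V\subset U$ for large $N$. Choose $\lambda\ge1$ with $C_V\lambda^{-1/3}<2$. Theorem~\ref{th:second} gives $\cC\subset\{\pm x^*\}$, and Lemma~\ref{lm:osc}(c) gives the rate.

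The last claim follows by the usual linearization \cite{Huber}. The set $\cD_{N;0}$ is symmetric, so Lemma~\ref{lm:osc}(b) and (c) give $\nabla\cM(x^N)=-\Psi_N(x^*)+O(\tau_N^{3/4})$. The left side is $2(x^N-x^*)+o(\|x^N-x^*\|)$. The vector $\psi(x^*)=-2e\operatorname{sgn}(\xi^\top x^*)\,\xi$ is centered with covariance $4\sigma^2I_p$, and the central limit theorem completes the proof.
\end{proof}

\section{Concluding Remarks}

With a fixed tolerance, strong d-stationary solutions are consistent under first moments alone. When the kinks are spread out, a tolerance of order $\log N/N$ suffices, and the entropy program (\ref{rate}) decides which stationary points survive. The exact constant has been proved only under Assumption~\ref{as:sharp}. It remains open for unbounded data, for kinks that vary in only one direction, and for manifolds of stationary points such as the saddle sphere of phase retrieval. In those cases Theorem~\ref{th:second} gives only a sufficient tolerance. We have also not treated the boundary case $c\,\cI(\bar x)=1$, or dimensions that grow with $N$.

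\end{document}
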